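# Breakdown of the slope estimators based on cograduation indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y_i=\alpha+\beta x_i+\epsilon_i$, $i=1,\dots,N$, the slope can be estimated by the value at which a cograduation index between the $x_i$'s and the residuals changes sign. The number of outliers needed to destroy such an estimator is studied. For Gini's index it is exactly $\lceil N/5\rceil$. Among all monotone indices which, like Gini's, are sums over single observations, its largest value is $\lceil N/4\rceil$. Sums over pairs meet no such barrier. A weighted median of the pairwise slopes, with weights depending only on the ranks of the $x_i$'s, can have a breakdown point tending to $1/2$ and still be asymptotically equivalent to the Theil–Sen estimator, whose breakdown point is $0.293$. Such a median can have breakdown number at least $N/2-D_N$ if and only if $D_N/N^{2/3}\to\infty$. The estimator based on Gini's index can also be brought to breakdown point $1/2$ without changing its asymptotic distribution.

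## 1 Introduction and summary

Let the observations follow the model
$$Y_i=\alpha+\beta x_i+\epsilon_i,\qquad i=1,\dots,N,\quad N\ge2,$$
in which

a) the abscissae $x_1<\dots<x_N$ are given;

b) the errors are iid with a continuous distribution function $F$;

c) the slope $\beta$ is to be estimated, $\alpha$ being unknown as well.

Cifarelli ([1]) estimated $\beta$ by the value of $b$ at which Gini's cograduation index between $x_i$ and $Y_i-bx_i$ changes sign. The same principle, applied to linear rank statistics, gives the estimators of Adichie ([2]). Applied to Kendall's index, it gives the estimator $\beta^*$ of Theil ([3]) and Sen ([4]), which is the median of the slopes
$$P_{ij}=\frac{Y_j-Y_i}{x_j-x_i},\qquad i<j.$$
In each case the index is monotone in $b$, and its distribution at $b=\beta$ is free of $F$. An exact confidence interval therefore comes with the estimate.

The proposal in [1] was motivated by outliers, but its merits were measured by efficiency alone. One may then ask how many outliers it withstands, and how many could be withstood with a better index. The usual measure is the breakdown number ([5]), the least number of observations whose replacement can make the estimate arbitrarily large. Its ratio to $N$ is the breakdown point.

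Some particular values are known. The limiting breakdown point of $\beta^*$ is $1-1/\sqrt2\simeq0.293$ ([6]). The contamination needed to reverse the sign of several rank correlations was found in [7] and [8] (see also [9]). It is $0.206$ for Spearman's index and $0.124$ for normal scores. The value $1/2$ has been reached by other means. Siegel's repeated median ([10]) does so at a large loss of efficiency under normality. The weighted rank estimator in [11] and the fully efficient estimator in [12] use weights computed from the residuals of a preliminary robust fit, and their confidence statements are asymptotic.

Medians of the $P_{ij}$'s with weights fixed in advance were studied, for their efficiency, by Jaeckel ([13]), Scholz ([14]) and Sievers ([15]). Since $k$ outliers spoil every slope in which they take part, one might expect $0.293$ to be the limit for these estimators too. It is not. An outlier can lower the slopes on its right or those on its left, but in a sense made precise in Lemma 2 it cannot lower both.

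Section 2 fixes the notation and proves that lemma. Section 3 shows that the breakdown number for Gini's index is $\lceil N/5\rceil$. Section 4 shows that $\lceil N/4\rceil$ is the best value for any monotone additive index. In section 5 explicit weighted medians are built whose breakdown points are arbitrarily close to $1/2$. Section 6 proves that they are asymptotically equivalent to $\beta^*$, and gives a similar improvement of Cifarelli's estimator. Section 7 finds how close to $N/2$ the breakdown number of a weighted median can be if this equivalence is to be kept: the critical distance has order $N^{2/3}$. One longer argument is left to the Appendix.

## 2 Problem settings

Let $\pi(b)$ be the vector of ranks of the residuals $y_i-bx_i$, extended by right continuity to the values of $b$ which produce ties. A pair $(i,j)$ is an *inversion* of a permutation $\pi$ if $i<j$ and $\pi_i>\pi_j$. Thus $(i,j)$ is an inversion of $\pi(b)$ exactly when $P_{ij}\le b$.

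An *index* is a real function $T$ of a permutation. It is called *monotone* if $T(\pi(b))$ is non-increasing in $b$ for all responses and $T(1,\dots,N)>0>T(N,\dots,1)$. As in [1], its estimator is
$$\beta_T=\tfrac12\left[\sup\{b:T(\pi(b))>0\}+\inf\{b:T(\pi(b))<0\}\right].\tag{1}$$
Notice that $T(\pi(b))>0$ implies $\beta_T\ge b$, and $T(\pi(b))<0$ implies $\beta_T\le b$.

Put $\bar\pi_i=N+1-\pi_i$ and $\bar T(\pi)=-T(\bar\pi)$. Then $\bar T$ is monotone too, and $\beta_{\bar T}(y)=-\beta_T(-y)$.

The *breakdown number* $k^*(T)$ is the least $k$ such that $|\beta_T|$ is unbounded over the samples obtained by replacing $k$ of the points $(x_i,y_i)$. The abscissae must remain distinct, and the new sample is relabelled in their order. All bounds below hold for every initial sample. The lower bounds allow both coordinates to be changed, while the upper bounds change responses only. The results are thus the same whether or not leverage points are admitted.

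Call a permutation *$k$-ordered* if deleting at most $k$ entries leaves an increasing sequence. For non-negative integers with $a+c=k\le N$, an example is
$$\pi^{a,c}_i=\begin{cases}N+1-i& i\le a\ \text{ or }\ i>N-c,\\ i-a+c& a<i\le N-c.\end{cases}$$

**Lemma 1.** *Let $T$ be monotone.*

*a) If $T(\pi)>0>T(\bar\pi)$ for every $k$-ordered $\pi$, then $k^*(T)>k$. Indeed, after $k$ replacements $\beta_T$ lies between the least and the greatest slopes, $P_{\min}$ and $P_{\max}$, of the initial sample.*

*b) If $T(\pi)<0$ for some $k$-ordered $\pi$, or if $T(\pi^{a,c})\le0$ for some $a+c=k$, then $k^*(T)\le k$. The conclusion also holds if $\bar T$ satisfies one of these conditions.*

*Proof.* For $b<P_{\min}$ the residuals of the retained points are increasing, so $\pi(b)$ is $k$-ordered. For $b>P_{\max}$ they are decreasing, so $\bar\pi(b)$ is $k$-ordered. This proves a).

For b), fix $b<P_{\min}$. Retain $N-k$ points on which $\pi$ increases, and choose the other responses so that $\pi(b)=\pi$. If $T(\pi)<0$, then $\beta_T\le b$.

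If $\pi=\pi^{a,c}$, retain the middle block. Every pair containing a changed point is an inversion, so all slopes of the new sample are at most $P_{\max}$. Hence $T(\pi)\le0$ gives $\beta_T\le(b+P_{\max})/2$.

In both cases let $b\to-\infty$. The claim about $\bar T$ follows by changing the signs of the responses. ∎

The next lemma adapts the link between antichains and vertex covers used by Fulkerson ([16]).

**Lemma 2.** *If $\pi$ is $k$-ordered, there are sets $H$ and $L$, with $|H|+|L|\le k$, such that every inversion $(i,j)$ has $i\in H$ or $j\in L$.*

*Proof.* Write $i\prec j$ if $(i,j)$ is an inversion. This relation is transitive. Let $I$ be the set of positions of a longest increasing subsequence, so that no two elements of $I$ are related. Put
$$H=\{i:\ i\prec l\text{ for some }l\in I\},\qquad L=\{j:\ l\prec j\text{ for some }l\in I\}.$$
By transitivity $H$, $L$ and $I$ are disjoint, so $|H|+|L|\le k$. By the maximality of $I$ they cover all positions. If $i\prec j$ with $i\notin H$ and $j\notin L$, there are $l,l'\in I$ with $l\preceq i\prec j\preceq l'$, which is impossible. ∎

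## 3 Breakdown of the estimator based on Gini's index

Call an index *additive* if $T(\pi)=\sum_i h(i,\pi_i)$ for some array $h$. Gini's index
$$G(\pi)=\frac1{\lfloor N^2/2\rfloor}\sum_{i}\left\{|N+1-i-\pi_i|-|i-\pi_i|\right\}$$
is of this kind. For $1\le i,r<N$ put
$$C_\pi(i,r)=\#\{j\le i:\pi_j\le r\},$$
$$\Delta(i,r)=h(i,r)+h(i+1,r+1)-h(i,r+1)-h(i+1,r).$$
Summation by parts gives
$$T(\pi)=\text{const}+\sum_{i,r}\Delta(i,r)\,C_\pi(i,r).\tag{2}$$

The function $T(\pi(b))$ is non-increasing for all responses if and only if $\Delta\ge0$. For necessity, take $y_i$ just below $y_{i+1}$, with ranks $r$ and $r+1$. As $b$ grows from $0$, these two ranks are exchanged first, and $T$ changes by $-\Delta(i,r)$. For sufficiency, take $x_i<\xi<x_{i+1}$. As $b$ grows, $y_j-b(x_j-\xi)$ rises for $j\le i$ and falls for $j>i$, so $C_{\pi(b)}(i,r)$ cannot increase. For $G$, the condition $\Delta\ge 0$ follows from the convexity of the absolute value.

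For the indices treated in [7] and [8], the worst contamination moves extreme observations to the opposite end. The same is true for the whole class.

**Proposition 1.** *A monotone additive index attains its minimum over the $k$-ordered permutations at one of the permutations $\pi^{a,c}$ with $a+c=k$.*

*Proof.* First,
$$C_{\pi^{a,c}}(i,r)=\max\{0,\ i+r-N,\ \min(i-a,r-c)\}.\tag{3}$$
Indeed, the count is $\min(i-a,r-c)$ when $a<i<N-c$ and $c<r<N-a$. Otherwise it is $\max(0,i+r-N)$. In each case this is the largest term in (3).

Let $\pi$ be $k$-ordered. Take $H$ and $L$ from Lemma 2, and choose $a\ge|H|$ and $c\ge|L|$ with $a+c=k$. The sets
$$J_1=\{j\le i:\pi_j>r\},\qquad J_2=\{j>i:\pi_j\le r\}$$
have $i-C_\pi(i,r)$ and $r-C_\pi(i,r)$ elements. Every pair in $J_1\times J_2$ is an inversion, so $J_1\subseteq H$ or $J_2\subseteq L$. Hence $C_\pi(i,r)\ge\min(i-a,r-c)$.

The bound $C_\pi(i,r)\ge\max(0,i+r-N)$ always holds. Thus $C_\pi\ge C_{\pi^{a,c}}$, and (2) concludes the proof. ∎

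**Theorem 1.** *For $0\le k\le N/2$, the minimum of $G$ over the $k$-ordered permutations is*
$$\frac{\lfloor (N-k)^2/2\rfloor-2k(N-k)}{\lfloor N^2/2\rfloor}.$$
*Consequently $k^*(G)=\lceil N/5\rceil$.*

*Proof.* Put $n=N-k$ and $\delta=|a-c|$. For $\pi=\pi^{a,c}$,
$$\sum_i|N+1-i-\pi_i|=\sum_{t=1}^n|n+1-2t|=\lfloor n^2/2\rfloor,$$
$$\sum_i|i-\pi_i|=n\delta+a(N-a)+c(N-c)=n\delta+kN-\frac{k^2+\delta^2}2.$$
Since $k\le n$, the last expression increases for $0\le\delta\le k$. At $\delta=k$ it equals $2kn$, and Proposition 1 gives the minimum.

The minimum is positive exactly when $n>4k$, that is, when $k<N/5$. As $\bar G=G$ and $\lceil N/5\rceil\le N/2$, Lemma 1 gives the breakdown number. ∎

## 4 An upper bound for all additive indices

Theorem 1 places Gini's index well below Kendall's. No other choice of $h$ closes the gap.

**Theorem 2.** *Every monotone additive index has $k^*(T)\le\lceil N/4\rceil$. Equality holds for the quadrant index*
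$$Q(\pi)=\sum_i\operatorname{sgn}(2i-N-1)\operatorname{sgn}(2\pi_i-N-1).$$

*Proof.* Let $k=\lceil N/4\rceil$. It will be shown that
$$C_{\pi^{k,0}}+C_{\pi^{0,k}}\le C_{\bar\pi^{k,0}}+C_{\bar\pi^{0,k}}.\tag{4}$$
By (2), this gives
$$T(\pi^{k,0})+T(\pi^{0,k})+\bar T(\pi^{k,0})+\bar T(\pi^{0,k})\le0.$$
One of the four terms is then non-positive, and Lemma 1 b) applies.

Put $s=i-r$, $t=i+r-N$ and $E_\pi=2C_\pi-t$. By (3),
$$E_{\pi^{k,0}}+E_{\pi^{0,k}}=\Gamma(s,t):=\sum_{\pm}\max\{|t|,\ N-k-|s\pm k|\}.$$
Moreover $E_{\bar\pi}(i,r)=N-E_\pi(i,N-r)$, and replacing $r$ by $N-r$ exchanges $s$ and $t$. So (4) amounts to
$$\Gamma(s,t)+\Gamma(t,s)\le2N.$$

As $\Gamma$ is even in each argument, one may suppose $s,t\ge0$, with $s+t\le N$. Writing $M=N-2k$,
$$\Gamma(s,t)=\max\{t,M-s\}+\max\{t,\min(M+s,N-s)\}.$$
If $s+t\ge M$, this is at most $N+t-s$. If $s+t<M$, it is at most $2M\le N$. In either case, adding the corresponding bound for $\Gamma(t,s)$ proves (4).

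The index $Q$ has $\Delta\ge0$ and $\bar Q=Q$, and it is positive at the identity. Let $1\le k<N/4$ and $a+c=k$. In $Q(\pi^{a,c})$ the outer entries contribute $-k$. The middle block is shifted by $\delta=|a-c|\le k$ and contributes at least $N-k-\max(2\delta,1)$. Hence $Q(\pi^{a,c})\ge N-4k>0$, and Proposition 1 and Lemma 1 a) give equality. ∎

*Remark.* Only responses are changed in the proof of the upper bound, so $h$ may depend on the abscissae in any way. The bound therefore covers the estimators in [2] for all non-decreasing scores and all designs with distinct abscissae. The value $1/2$ listed for the quadrant correlation in [9] is computed with signs about fixed centres. With ranks, the outliers move the medians as well.

## 5 Weighted medians of the slopes

Let $w_{ij}\ge0$, $i<j$, be weights with total $W>0$, and consider the monotone index
$$K_w(\pi)=\sum_{i<j}w_{ij}\operatorname{sgn}(\pi_j-\pi_i).$$
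Its estimator $\beta_w$ is the weighted median of the $P_{ij}$'s. Unit weights give Kendall's index $K$ and the estimator $\beta^*$. Put
$$p_j=\sum_{i<j}w_{ij},\qquad q_j=\sum_{l>j}w_{jl},\qquad d_j=p_j-q_j.$$

**Proposition 2.** *If all $p_j$ and $q_j$ are at most $1$, then $K_w(\pi)\ge W-2k$ for every $k$-ordered $\pi$. Hence $k^*(K_w)\ge W/2$.*

*Proof.* By Lemma 2, the inversions have total weight at most $\sum_Hq_i+\sum_Lp_j\le k$. Since $\bar K_w=K_w$, Lemma 1 a) applies. ∎

For instance, the median of the $N-1$ successive slopes $P_{i,i+1}$ has breakdown number at least $\lfloor N/2\rfloor$, but it is very inefficient. As known from [14] and [15], the efficiency of sufficiently spread weights is governed by the differences $d_j$. The following construction prescribes these differences while keeping $W$ close to $N$.

Let $\varphi_0,\dots,\varphi_N$ be a unimodal sequence with $\varphi_0=\varphi_N=0$, all other terms positive, and $|\varphi_j-\varphi_{j-1}|\le1$. Define
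$$B_j=(\max(\varphi_{j-1},\varphi_j)-1)_+,\qquad w_{ij}=(\varphi_i-B_i)(\varphi_{j-1}-B_j)\frac{B_{i+1}\cdots B_{j-1}}{\varphi_i\cdots\varphi_{j-1}},\tag{5}$$
an empty product being $1$.

**Lemma 3.** *The weights (5) are non-negative and satisfy $p_j,q_j\le1$, $d_j=\varphi_{j-1}-\varphi_j$ and $w_{ij}\le1/\varphi_i$. Moreover*
$$W=\sum_{j=1}^N\min\{1,\max(\varphi_{j-1},\varphi_j)\}-\max_j\varphi_j,\qquad \sum_{i<j}w_{ij}^2\le\sum_{i=1}^{N-1}\frac1{\varphi_i}.$$

*Proof.* One has $0\le B_j\le\min(\varphi_{j-1},\varphi_j)$, and in particular $B_1=B_N=0$. On expanding the factor $\varphi_{j-1}-B_j$, the sum of (5) over $j$ telescopes to $q_i=\varphi_i-B_i$. On expanding $\varphi_i-B_i$, the sum over $i$ telescopes to $p_j=\varphi_{j-1}-B_j$. This gives $d_j$, and also
$$\max(p_j,q_j)=\min\{1,\max(\varphi_{j-1},\varphi_j)\}.$$
Now $q_j=\max(p_j,q_j)-(d_j)_+$, and $\sum(d_j)_+=\max\varphi_j$ by unimodality. The formula for $W$ follows.

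Finally, $B_l\le\varphi_l$ gives $w_{ij}\le q_ip_j/\varphi_i\le1/\varphi_i$, so that $\sum_jw_{ij}^2\le q_i/\varphi_i\le 1/\varphi_i$. ∎

For $0<\lambda\le1$, let $K_\lambda$ and $\beta_\lambda$ be the index and the estimator obtained from
$$\varphi_j=\lambda\,\frac{j(N-j)}{N-1},\qquad\text{for which}\qquad d_j=\lambda\,\frac{2j-N-1}{N-1}.\tag{6}$$
These $d_j$'s are exactly proportional to those of Kendall's index.

**Theorem 3.** *For fixed $\lambda$,*
$$\lim_{N\to\infty}\frac{k^*(K_\lambda)}N=\frac12-\frac\lambda8.$$
*For $\lambda=1$ and every $N$, $k^*(K_1)=\lceil W/2\rceil$, where $W=N-\lfloor N^2/4\rfloor/(N-1)$.*

*Proof.* Since $\varphi_j\ge\lambda\min(j,N-j)/2$, fewer than $2/\lambda$ indices at each end of $1,\dots,N-1$ have $\varphi_j<1$. Lemma 3 gives $W=N-\lambda N/4+O(1/\lambda)$, and Proposition 2 gives the lower bound.

For $j\le N/2$ one has $q_j=\min(1,\varphi_j)$. Hence, for $k\le N/2$,
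$$K_\lambda(\pi^{k,0})=W-2\sum_{j\le k}q_j\le W-2k+4/\lambda.$$
For large $N$, Lemma 1 b) applies with $k=\lceil W/2+2/\lambda\rceil$.

If $\lambda=1$, then $\varphi_j\ge1$ for $0<j<N$. This gives the stated $W\le N-1$, and $K_1(\pi^{k,0})=W-2k$ for all $k\le N/2$. ∎

As an illustration, for $N=4$ and $\lambda=1$ the weights of $P_{12},P_{13},P_{14},P_{23},P_{24},P_{34}$ are proportional to $8,3,1,9,3,8$. Some breakdown numbers follow.

| Index | $N=10$ | $N=20$ | $N=100$ | limit of $k^*/N$ |
|---|---|---|---|---|
| Gini | 2 | 4 | 20 | 0.200 |
| best additive | 3 | 5 | 25 | 0.250 |
| Kendall | 3 | 6 | 30 | 0.293 |
| $K_1$ | 4 | 8 | 38 | 0.375 |

The bounds $P_{\min}$ and $P_{\max}$ in Lemma 1 may grow with $N$. The next bound need not.

**Proposition 3.** *Suppose that all $p_j,q_j\le1$ and that $|y_i-\alpha-\beta x_i|\le s$ for all but $k$ indices. For $\xi>0$, let $w(\xi)$ be the total weight of the pairs with $x_j-x_i<\xi$. If $k+w(\xi)<W/2$, then $|\beta_w-\beta|\le2s/\xi$.*

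*Proof.* Let $H$ and $L$ be the sets of points above and below the strip. If $P_{ij}<\beta-2s/\xi$, then $i\in H$, or $j\in L$, or $x_j-x_i<\xi$. These slopes thus have weight at most $k+w(\xi)<W/2$. The slopes above $\beta+2s/\xi$ are treated in the same way. ∎

For example, let $x_i=i/N$ and fix $\lambda$. By Lemma 3, $w(\xi)\le\sum_i\min(1,\xi N/\varphi_i)$, so
$$\limsup_N\frac{w(\xi)}N\le\int_0^1\min\left\{1,\frac{\xi}{\lambda u(1-u)}\right\}du,$$
which tends to zero with $\xi$. Suppose that a fixed proportion of the responses, smaller than $1/2-\lambda/8$, is replaced. Taking $s$ large and $\xi$ small shows that, with probability tending to one, $|\beta_\lambda-\beta|$ is bounded by a constant independent of $N$ and of the replacements.

## 6 The asymptotic distribution of the new estimators

Put $S^2=\sum(x_i-\bar x)^2$. In this section and the next it is assumed that

i) $F$ has an absolutely continuous density $f$ with finite Fisher information;

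ii) $\max_i(x_i-\bar x)^2/S^2\to0$.

Let $P_0$ be the uniform distribution on permutations, which is the law of $\pi(\beta)$. Under i) and ii), for each fixed $b$ the law of $\pi(\beta+b/S)$ is contiguous to $P_0$ ([17], chapter VI). That is, events whose $P_0$-probability tends to zero also have vanishing probability under this law.

Two estimators are called *equivalent* if $S$ times their difference tends to zero in probability. In statements about $\beta^*$ it is also assumed that

iii) $S(\beta^*-\beta)$ has a non-degenerate normal limit.

By Theorem 6.1 in [4], this holds in particular for $x_i=i$, with limiting variance $1/\{12(\int f^2)^2\}$.

**Lemma 4.** *Let $T$ and $T'$ be sequences of monotone indices.*

*a) If $S(\beta_T-\beta)$ is bounded in probability and $P_0\{TT'\le0\}\to0$, then $\beta_T$ and $\beta_{T'}$ are equivalent.*

*b) If the two estimators are equivalent and $S(\beta_T-\beta)$ has a continuous limit law, then $P_0\{TT'<0\}\to0$.*

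*Proof.* a) Take a finite grid of mesh $\eta$ in $[-M,M]$, including the endpoints. By contiguity, with probability tending to one $T$ and $T'$ have the same non-zero sign at $\pi(\beta+b/S)$ for all $b$ in the grid. If also $|S(\beta_T-\beta)|<M$, this sign is positive at $-M$ and negative at $M$. It then changes between two consecutive grid points, and $S|\beta_T-\beta_{T'}|\le\eta$. Let $M$ be large and $\eta$ small.

b) If $TT'<0$ at $\pi(\beta)$, then $\beta$ lies between the two estimators. Hence $S|\beta_T-\beta|\le S|\beta_T-\beta_{T'}|$, an event whose probability tends to zero. ∎

To study $K_w$ under $P_0$, let $\pi$ be the ranks of independent uniform variables $U_1,\dots,U_N$. Denote the fractional part by $\langle\cdot\rangle$ and put $g(u,v)=1-2\langle v-u\rangle$. For $u\ne v$ in $(0,1)$ one has $\operatorname{sgn}(v-u)=2(v-u)+g(u,v)$. This gives the Hoeffding decomposition
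$$K_w=\sum_jd_j(2U_j-1)+V,\qquad V=\sum_{i<j}w_{ij}\,g(U_i,U_j).\tag{7}$$
The function $g$ has zero integral in each argument. The variables $2U_j-1$ and $g(U_i,U_j)$ are therefore all uncorrelated, each with variance $1/3$, and
$$\operatorname{Var}K_w=\tfrac13\Big(\sum d_j^2+\sum w_{ij}^2\Big).\tag{8}$$

Put
$$z_j=\frac{2j-N-1}{\sqrt{N(N^2-1)/3}},\qquad Z=\sum_j z_j(2U_j-1),$$
so that $\sum z_j^2=1$. Let $\ell=\sum w_{ij}(j-i)/W$ be the mean lag of the weights. The correlation between $K_w$ and $Z$ is positive, and its square is
$$e(w)=\frac{(\sum z_jd_j)^2}{\sum d_j^2+\sum w_{ij}^2},\qquad\text{where}\quad\sum z_jd_j=W\ell\sqrt{\frac{12}{N(N^2-1)}}.\tag{9}$$

**Proposition 4.** *The weighted median $\beta_w$ is equivalent to $\beta^*$ if and only if $e(w)\to1$.*

*Proof.* For unit weights, (9) gives $e=(2N+2)/(2N+5)\to1$. If $e(w)\to1$, the standardized $K_w$ and $K$ thus both differ from $\sqrt3Z$ by terms vanishing in mean square. As $Z$ is asymptotically normal, $P_0\{KK_w\le0\}\to0$, and Lemma 4 a) applies.

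Conversely, equivalence gives $P_0\{KK_w<0\}\to0$ by Lemma 4 b). By Lemma 5 in the Appendix, this implies $e(w)\to1$. ∎

**Theorem 4.** *For every fixed $\lambda\in(0,1]$, $\beta_\lambda$ is equivalent to $\beta^*$.*

*Proof.* By (6), $d_j$ is proportional to $z_j$ and $\sum d_j^2\ge\lambda^2N/3$. By Lemma 3, $\sum w_{ij}^2=O(\lambda^{-1}\log N)$. Hence
$$\frac1{e(w)}=1+O\left(\frac{\log N}{\lambda^3N}\right).\qquad∎$$

In particular, for $x_i=i$ and normal errors, every $\beta_\lambda$ has efficiency $3/\pi$ relative to least squares.

Proposition 2 can also be used to protect an index which is not a sum over pairs.

**Theorem 5.** *Let $A$ be a sequence of monotone indices with $|A|\le1$. Suppose that $\sqrt NA$ has a continuous limit law under $P_0$ and that $S(\beta_A-\beta)$ is bounded in probability. With $m=\lceil\sqrt N\rceil$, put*
$$T(\pi)=N^{4/5}A(\pi)+\frac1m\sum_{0<j-i\le m}\operatorname{sgn}(\pi_j-\pi_i).$$
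*Then $T$ is monotone, $\beta_T$ is equivalent to $\beta_A$, and $k^*(T)\ge N/2-O(N^{4/5})$.*

*Proof.* The second term is an index $K_w$ with $p_j,q_j\le1$ and $W=N-(m+1)/2$. So $T$ is a sum of monotone indices. By Proposition 2, both $T(\pi)$ and $-T(\bar\pi)$ are at least $W-2k-N^{4/5}$ when $\pi$ is $k$-ordered. Lemma 1 a) gives the bound on $k^*$.

At most $2m$ of the $d_j$'s are non-zero, $|d_j|\le1$, and $\sum w_{ij}^2\le N/m$. By (8), $K_w=O_{P_0}(N^{1/4})$. The first term of $T$ is $N^{3/10}\sqrt NA$, and it dominates with probability tending to one. Thus $P_0\{AT\le0\}\to0$, and Lemma 4 a) applies. ∎

For $A=G$, the limit of $\sqrt NG$ is normal with variance $2/3$ ([1]). Theorem 5 therefore applies whenever $S(\beta_G-\beta)$ is asymptotically normal, as in Theorem 3 of [1]. The efficiencies computed there remain valid, while the limiting breakdown point rises from $1/5$ to $1/2$.

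*Remark.* All these indices are monotone functions of the ranks, so the construction in section 5 of [1] gives exact confidence intervals for every continuous $F$. If $p_j,q_j\le1$, then (8) gives $\operatorname{Var}K_w\le2N/3$, and the critical values at a fixed level are $O(\sqrt N)$. By Proposition 2, the whole interval then stays bounded under $W/2-O(\sqrt N)$ replacements.

## 7 Asymptotic efficiency versus breakdown

The error term in the proof of Theorem 4 suggests that a small $\lambda$ needs a large sample. A cost of this kind is unavoidable for all weighted medians.

**Theorem 6.** *Let $1\le k<N/2$ and $D=N/2-k$. If $k^*(K_w)>k$, then*
$$\frac1{e(w)}\ \ge\ 1+\left(\frac{2k}N\right)^3\frac{N^2-1}{729\,D^3}.$$

*Proof.* The mean lag is bounded first. Given a set $J$ of $k$ positions, assign to them the $k$ highest ranks in decreasing order, and let the other ranks increase. This permutation is $k$-ordered and has $K_w=W-2\sum_Jq_j$. By Lemma 1 b), $\sum_Jq_j\le W/2$. Using the $k$ lowest ranks instead gives $\sum_Jp_j\le W/2$.

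Let $\sigma(m)$ be the sum of the $m$ largest among the numbers $q_j-W/N$. The sequence $\sigma$ is concave, vanishes at $0$ and $N$, and satisfies $\sigma(k)\le DW/N$. Concavity gives $\sigma(m)\le m\sigma(k)/k$ for $m\ge k$, and $\sigma(m)\le(N-m)\sigma(k)/(N-k)$ for $m\le k$. Hence
$$\sigma(m)\le\max(m,N-m)\frac{DW}{kN}.$$
The same bound holds with $p_j$ in place of $q_j$. Therefore
$$\sum_{i\le m<j}w_{ij}=\sum_{i\le m}q_i+\sum_{j>m}p_j-W\le2\max(m,N-m)\frac{DW}{kN}.$$
Summed over $m=1,\dots,N-1$, the left side is $W\ell$. Since $\sum_m\max(m,N-m)\le3N^2/4$,
$$\ell\le\frac{3ND}{2k}.\tag{10}$$

Next, weights with a small mean lag cannot be widely spread. By the Cauchy–Schwarz inequality,
$$(2\ell W)^2=\Big\{\sum w_{ij}\big(3\ell-(j-i)\big)\Big\}^2\le N\sum_{l\ge1}(3\ell-l)_+^2\sum w_{ij}^2\le9N\ell^3\sum w_{ij}^2.$$
Thus $\sum w_{ij}^2\ge4W^2/(9N\ell)$. As $\sum d_j^2\ge(\sum z_jd_j)^2$, formula (9) gives
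$$\frac1{e(w)}\ge1+\frac{N^2-1}{27\,\ell^3},$$
and (10) completes the proof. ∎

The order $N^{2/3}$ which appears in this bound is exact.

**Theorem 7.** *Let $D_N$ be a positive sequence. There is a sequence of weighted medians, equivalent to $\beta^*$ and with $k^*(K_w)\ge N/2-D_N$ for all large $N$, if and only if*
$$D_N/N^{2/3}\to\infty.$$

*Proof.* Suppose that such weighted medians exist and that $D_N=O(N^{2/3})$ along a subsequence. Apply Theorem 6 with $k=\lceil N/2-D_N\rceil-1$. Along that subsequence $e(w)$ stays bounded away from $1$, which contradicts Proposition 4.

Conversely, let $D_N/N^{2/3}\to\infty$. By decreasing $D_N$ one may suppose $D_N\le N^{3/4}$. Fix $3/4<\gamma<1$ and use (5) with
$$\varphi_j=D_N\,\psi(j/N),\qquad\psi(u)=\{u(1-u)\}^\gamma.$$
This is allowed, because $|\varphi_j-\varphi_{j-1}|\le D_NN^{-\gamma}\le1$.

One has $\max\varphi_j\le D_N$, and $\varphi_j<1$ only if $\min(j,N-j)<2N/D_N$. By Lemma 3, for all large $N$ and whatever $\gamma$,
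$$W\ge N-1-4N/D_N-D_N\ge N-2D_N.$$
Proposition 2 then gives $k^*(K_w)\ge N/2-D_N$.

The weight of the pairs with $i\le m<j$ is $-\sum_{j\le m}d_j=\varphi_m$. Hence
$$W\ell=\sum_m\varphi_m\sim ND_N\int_0^1\psi.$$
By the Cauchy–Schwarz inequality and Lemma 3,
$$\sum d_j^2\le\frac{D_N^2}N\int_0^1\psi'^2,\qquad\sum w_{ij}^2=O\left(\frac N{D_N}\right)=o\left(\frac{D_N^2}N\right).$$
Formula (9) now gives
$$\liminf_N e(w)\ge\frac{12\left(\int\psi\right)^2}{\int\psi'^2}.$$
Since $\psi'^2\le\{u(1-u)\}^{-1/2}$, dominated convergence shows that the right side tends to $12(1/6)^2/(1/3)=1$ as $\gamma\uparrow1$. Letting $\gamma=\gamma_N$ increase to $1$ slowly enough gives $e(w)\to1$, and Proposition 4 concludes the proof. ∎

The necessity in Theorem 7 concerns medians whose weights do not depend on the responses. It is not claimed for other monotone indices.

## Appendix

It remains to prove the lemma used in Proposition 4. No limit law is assumed for $K_w$, since the weights are arbitrary. The proof rests on the fact that the term $V$ in (7) is unchanged when all the $U_j$'s are shifted by the same amount modulo $1$.

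**Lemma 5.** *If $P_0\{KK_w<0\}\to0$, then $e(w)\to1$.*

*Proof.* Rescale the weights so that $\sum d_j^2+\sum w_{ij}^2=1$. Put $\rho=\sum z_jd_j\in(0,1]$ and $r_j=d_j-\rho z_j$. Then
$$\sum z_jr_j=0,\qquad1-e(w)=\sum r_j^2+\sum w_{ij}^2.\tag{11}$$
For $\theta\in[0,1]$ let $\chi_\theta(u)=2\langle u+\theta\rangle-1$, and define
$$Z(\theta)=\sum z_j\chi_\theta(U_j),\qquad R(\theta)=\sum r_j\chi_\theta(U_j).$$
The variables $\langle U_j+\theta\rangle$ are again independent and uniform. Computed from their ranks, $K_w$ equals $\rho Z(\theta)+R(\theta)+V$, and a positive multiple of $K$ equals $Z(\theta)+o_P(1)$. A direct integration gives
$$\operatorname{Cov}\{\chi_\theta(U),\chi_{\theta'}(U)\}=\tfrac13-2\delta(1-\delta),\qquad\delta=|\theta-\theta'|.\tag{12}$$

*Moments.* By Burkholder's inequality ([18]) and Minkowski's, martingale differences satisfy $\|\sum\xi_j\|_4^2\le C\sum\|\xi_j\|_4^2$ with an absolute constant $C$. Hence $R(\theta)$ is bounded in $L^4$.

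The variables $\xi_j=\sum_{i<j}w_{ij}g(U_i,U_j)$ are martingale differences. Given $U_j$, each is a sum of independent centred terms bounded by the $w_{ij}$'s. Applying the inequality twice gives $\|V\|_4^2\le C^2\sum w_{ij}^2\le C^2$. Thus $V^2$ and $R(\theta)^2$ are uniformly integrable.

*Passage to the limit.* It suffices to show that every subsequence has a further subsequence along which $e(w)\to1$. By a diagonal argument, one may suppose that $\rho\to\rho^\circ$ and that the family $\{V,Z(\theta),R(\theta):\theta\text{ rational}\}$ converges in law to $\{V^\circ,Z^\circ(\theta),R^\circ(\theta)\}$.

Since $z_j^2\le3/N$, the process $Z^\circ$ is centred Gaussian with covariance (12). This is the covariance of twice a Brownian bridge from which its own integral has been subtracted. So $Z^\circ$ almost surely extends to a continuous function which takes both signs.

By the hypothesis and the portmanteau theorem, almost surely
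$$Z^\circ(\theta)\{\rho^\circ Z^\circ(\theta)+R^\circ(\theta)+V^\circ\}\ge0\qquad\text{for all rational }\theta.\tag{13}$$

*Independence of $Z^\circ$ and $R^\circ$.* The set $J=\{j:|r_j|>N^{-1/4}\}$ has at most $\sqrt N$ elements. Thus $\sum_Jz_j^2\to0$, and the contribution of $J$ to $Z$ is negligible. Its contribution to $R$ is independent of all the terms outside $J$.

The sums outside $J$ have uniformly small summands. Along a further subsequence they are therefore jointly asymptotically Gaussian. Their cross-covariances are multiples of
$$\sum_{j\notin J}z_jr_j=-\sum_{j\in J}z_jr_j\to0.$$
Hence $Z^\circ$ and $R^\circ$ are independent.

*Vanishing of $R^\circ$.* By (12), $Z^\circ(0)$ and $Z^\circ(1/2)$ have correlation $-1/2$. For every $\eta>0$ the event
$$\{0<Z^\circ(0)<\eta,\ -\eta<Z^\circ(1/2)<0\}$$
therefore has positive probability. On it, the two inequalities given by (13) at $\theta=0$ and $\theta=1/2$ yield
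$$R^\circ(1/2)-R^\circ(0)\le2\eta.$$
By independence this bound holds almost surely, and $\eta$ is arbitrary. The difference is thus non-positive. It has mean zero by uniform integrability, so it vanishes. Using (12) and uniform integrability again,
$$\sum r_j^2=\mathrm E\{R(1/2)-R(0)\}^2\to0.$$
It follows that $R^\circ(\theta)=0$ for every rational $\theta$.

*Vanishing of $V^\circ$.* Being continuous and of both signs, $Z^\circ$ takes at rational points both positive and negative values arbitrarily close to zero. With $R^\circ=0$, inequality (13) then gives $V^\circ\ge0$ and $V^\circ\le0$. Hence $\sum w_{ij}^2=3\,\mathrm EV^2\to0$, and (11) completes the proof. ∎

## References

[1] D. M. Cifarelli, *La stima del coefficiente di regressione mediante l'indice di cograduazione di Gini.* Rivista di matematica per le scienze economiche e sociali, 1, 1978, pp. 7–38. English translation: arXiv:1411.4809.

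[2] J. N. Adichie, *Estimates of regression parameters based on rank tests.* Ann. Math. Statist., 38, 1967, pp. 894–904.

[3] H. Theil, *A rank-invariant method of linear and polynomial regression analysis, I, II, III.* Nederl. Akad. Wetensch. Proc., 53, 1950, pp. 386–392, 521–525, 1397–1412.

[4] P. K. Sen, *Estimates of the regression coefficient based on Kendall's tau.* J. Amer. Statist. Assoc., 63, 1968, pp. 1379–1389.

[5] D. L. Donoho and P. J. Huber, *The notion of breakdown point.* A Festschrift for Erich L. Lehmann, Wadsworth, Belmont, 1983, pp. 157–184.

[6] P. J. Rousseeuw and A. M. Leroy, *Robust regression and outlier detection.* Wiley, New York, 1987.

[7] P. Capéraà and A. I. Garralda Guillem, *Taux de résistance des tests de rang d'indépendance.* Canad. J. Statist., 25, 1997, pp. 113–124.

[8] K. Boudt, J. Cornelissen and C. Croux, *The Gaussian rank correlation estimator: robustness properties.* Stat. Comput., 22, 2012, pp. 471–483.

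[9] J. Raymaekers and P. J. Rousseeuw, *Fast robust correlation for high-dimensional data.* Technometrics, 63, 2021, pp. 184–198; arXiv:1712.05151.

[10] A. F. Siegel, *Robust regression using repeated medians.* Biometrika, 69, 1982, pp. 242–244.

[11] W. H. Chang, J. W. McKean, J. D. Naranjo and S. J. Sheather, *High-breakdown rank regression.* J. Amer. Statist. Assoc., 94, 1999, pp. 205–219.

[12] D. Gervini and V. J. Yohai, *A class of robust and fully efficient regression estimators.* Ann. Statist., 30, 2002, pp. 583–616.

[13] L. A. Jaeckel, *Estimating regression coefficients by minimizing the dispersion of the residuals.* Ann. Math. Statist., 43, 1972, pp. 1449–1458.

[14] F. W. Scholz, *Weighted median regression estimates.* Ann. Statist., 6, 1978, pp. 603–609.

[15] G. L. Sievers, *Weighted rank statistics for simple linear regression.* J. Amer. Statist. Assoc., 73, 1978, pp. 628–631.

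[16] D. R. Fulkerson, *Note on Dilworth's decomposition theorem for partially ordered sets.* Proc. Amer. Math. Soc., 7, 1956, pp. 701–702.

[17] J. Hájek and Z. Šidák, *Theory of rank tests.* Academic Press, New York, 1967.

[18] D. L. Burkholder, *Distribution function inequalities for martingales.* Ann. Probab., 1, 1973, pp. 19–42.
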